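\documentclass[a4paper,oneside,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{A short proof of the fill distance estimate for adaptive cross approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the estimate by Bauer, Bebendorf, and Feist for the adaptive cross approximation (ACA) of $|x-y|^{-\alpha}$ on separated sets $X,Y\subset\R^d$. If $X$ is a bounded union of congruent cubes and the pivots in~$Y$ satisfy a quasi-maximal volume condition, then the error after $k$ steps is at most of the order $k\lambda^{1/h}$, where $\lambda<1$ and $h$ is the fill distance of the pivots in~$X$. The proof needs only Jensen's formula and the maximum principle in one complex variable. Its constants are explicit and contain no Lebesgue constant. The estimate is also extended to arbitrary bounded domains~$X$.
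\end{abstract}

\textbf{Keywords:} adaptive cross approximation, fill distance, scattered zeros, maximum principle

\section{Introduction}
The treatment of non-local operators by $\mathcal{H}$- and $\mathcal{H}^2$-matrices (see \cite{Ha99,HKS00}) rests on low-rank approximations of kernels such as
\begin{equation}\label{eq:f}
f(x,y)=|x-y|^{-\alpha},\quad \alpha>0,
\end{equation}
on pairs of separated sets $X,Y\subset\R^d$. The \emph{adaptive cross approximation}~(ACA)~\cite{Be00} assembles them from the restrictions of~$f$ to pivots $x_1,\dots,x_k\in X$ and $y_1,\dots,y_k\in Y$. Its classical analysis~\cite{Be08} compares the remainder~$r_k$ with the error of polynomial interpolation, so the points~$x_i$ have to be unisolvent. For analytic kernels on intervals and approximately complete pivoting, geometric convergence was recently derived from determinant bounds by Gilles~\cite{Gi26}.

Bauer, Bebendorf, and Feist replaced unisolvency with a geometric quantity, the fill distance~$h$ of the points~$x_i$ in~$X$. Their main theorem \cite[Theorem~2]{BBF20} states that, for some $0<\lambda<1$,
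\begin{equation}\label{eq:goal}
|r_k(x,y)|\leq c\,(c_Mk+1)\,\lambda^{1/h},\quad x\in X,\ y\in Y,
\end{equation}
provided that exchanging one of the points~$y_j$ for another point of~$Y$ enlarges $|\det[f(x_i,y_j)]_{ij}|$ at most by the factor~$c_M$. In their setting $\max\{\diam X,\diam Y\}\leq\eta\dist(X,Y)$, and $X$ is a cube or a union of congruent cubes; see \cite[Theorem~1]{BBF20} and the remark following it.

The argument in \cite{BBF20} approximates~$f$ by exponential sums~\cite{BH09}, examines each term by a Hankel transform, and applies the error estimate of Madych and Nelson~\cite{MN92} for interpolation by Gaussians. The resulting constant contains the Lebesgue constant of this interpolation; see \cite[Lemma~4]{BBF20}.\footnote{All references to \cite{BBF20} concern the arXiv version of June 2020. Lemma~3 of that version places $\e^{-\gamma|x|}$ in the native space of a Gaussian. This step cannot hold as stated, because all elements of that space are smooth. No result of~\cite{BBF20} is used below.} One could avoid the exponential sums by combining Taylor expansion with the polynomial inequality underlying~\cite{MN92}, or by using sampling inequalities for smooth functions such as those of Rieger and Zwicknagl~\cite{RZ10}. The difficulty then lies in the quoted result: a multivariate polynomial of degree $n\sim1/h$ has to be bounded by its values at scattered points, with a loss that is only exponential in~$n$.

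The purpose of this article is to prove \eqref{eq:goal} without any of these tools. We use only that $r_k(\cdot,y)$ is a bounded holomorphic function which vanishes at the points~$x_i$. We divide it by an explicit weight and locate the maximum of the quotient. Jensen's formula shows that the maximum is not attained on the real cube, where the zeros lie densely. The maximum principle then moves it to a place where the weight is large. No auxiliary approximant of~$f$ is constructed, and the corners of the cube need no separate treatment.

That analytic functions with densely scattered zeros are exponentially small is known from \cite{MN92,RZ10}; our contribution is the direct argument. Its ingredients have precedents, too. Restricting a function to the line from a maximum point to a nearby node is the device by which Olevskii and Ulanovskii \cite[Sect.~4.2]{OU12} prove Beurling's sampling theorem for band-limited functions on~$\R^d$. Comparing the density of nodes with the Laplacian of a weight is customary in weighted spaces of entire functions; see~\cite{BO95}. Our weight is built from the logarithmic potential known from Runge's phenomenon; see \cite[Chaps.~12 and~13]{Tr13}.

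Sect.~\ref{sec:cross} starts with the algebraic properties of the remainder. The weighted estimate is proved in Sect.~\ref{sec:zeros}, and Sect.~\ref{sec:appl} deduces~\eqref{eq:goal} from it with explicit $c$ and~$\lambda$. The supplementary Sect.~\ref{sec:dom} treats arbitrary bounded domains~$X$.

\section{The remainder of cross approximation}\label{sec:cross}
Throughout, $f$ is the kernel~\eqref{eq:f}, $X\subset\R^d$ is bounded, and $Y\subset\R^d$ satisfies
\[
\sigma:=\dist(X,Y)>0.
\]
Starting from $r_0=f$, cross approximation selects $(x_{k+1},y_{k+1})\in X\times Y$ with $r_k(x_{k+1},y_{k+1})\neq0$ and forms
\begin{equation}\label{eq:rec}
r_{k+1}(x,y):=r_k(x,y)-\frac{r_k(x_{k+1},y)}{r_k(x_{k+1},y_{k+1})}\,r_k(x,y_{k+1}).
\end{equation}
By induction on~$k$, there are coefficients $\beta_j(y)$, depending on~$k$, such that
\begin{equation}\label{eq:rep}
r_k(\cdot,y)=f(\cdot,y)-\sum_{j=1}^k\beta_j(y)f(\cdot,y_j)
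\quad\text{and}\quad r_k(x_i,y)=0,\quad i=1,\dots,k.
\end{equation}
On the matrix $C_k:=[f(x_i,y_j)]_{ij}\in\R^{k\times k}$ the recursion~\eqref{eq:rec} is Gaussian elimination with non-zero pivots, so $\det C_k\neq0$. Let $C_k^{(j)}(y)$ be $C_k$ with $w_k(y):=[f(x_i,y)]_i$ in place of its $j$-th column. From~\eqref{eq:rep} we have $C_k\beta(y)=w_k(y)$, and Cramer's rule gives
\begin{equation}\label{eq:cramer}
\beta_j(y)=\frac{\det C_k^{(j)}(y)}{\det C_k}.
\end{equation}
The \emph{fill distance} of $X_k:=\{x_1,\dots,x_k\}$ is $h_{X_k,X}:=\sup_{x\in X}\dist(x,X_k)$. Neither $h_{X_k,X}$ nor $\sigma$ changes if $X$ is replaced with its closure~$\overline X$.

\subsection{Exponential estimates for functions with scattered zeros}\label{sec:zeros}
We need two textbook facts on a holomorphic function~$\varphi$ of one variable; see~\cite{Ru87}.
\begin{itemize}
\item \emph{Jensen's formula.} If $\varphi$ is holomorphic near the disc $|\zeta|\leq r$, has the zeros~$\zeta_\ell$ in it, and $\varphi(0)\neq0$, then
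\[
\log|\varphi(0)|+\sum_\ell\log\frac{r}{|\zeta_\ell|}=\frac1{2\pi}\int_0^{2\pi}\log|\varphi(r\e^{\ii\theta})|\ud\theta.
\]
\item \emph{Maximum principle.} If $\varphi$ is holomorphic and $\psi$ is real and harmonic in a connected open set, and if $|\varphi|\,\e^{-\psi}$ attains its maximum there, then $|\varphi|\,\e^{-\psi}$ is constant. (Locally, it is the modulus of a holomorphic function.)
\end{itemize}

Let $Q:=[0,1]^d$ and $D:=\{z\in\C^d:|z_j|\leq2^d,\ j=1,\dots,d\}$. We define
\[
G(z):=\sum_{j=1}^dg(z_j),\quad\text{where}\quad g(\zeta):=1+\int_0^1\log|\zeta-t|\ud t,\quad\zeta\in\C.
\]
Up to a constant factor, $\e^{Ng}$ is the continuous analogue of the modulus of the polynomial with $N$ equidistant zeros in~$[0,1]$.

The function~$g$ is harmonic in $\C\setminus[0,1]$. On $[0,1]$ it equals $\zeta\log\zeta+(1-\zeta)\log(1-\zeta)$, and for $|\zeta|=2^d$ we have $|\zeta-t|\geq2^{d-1}$ under the integral. Hence,
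\begin{equation}\label{eq:values}
-\log2\leq g(\zeta)\leq0\quad\text{for }\zeta\in[0,1],\qquad
g(\zeta)\geq1+(d-1)\log2\quad\text{for }|\zeta|=2^d.
\end{equation}
By Jensen's formula, the mean of $\log|\cdot-t|$ over the circle of radius~$r>0$ around~$\zeta$ is $\log\max\{r,|\zeta-t|\}$. Since $|\zeta-t|\geq|\operatorname{Re}\zeta-t|$, the mean $g_r(\zeta)$ of~$g$ over this circle satisfies
\begin{equation}\label{eq:mean}
0\leq g_r(\zeta)-g(\zeta)=\int_0^1\log\max\Bigl\{\frac{r}{|\zeta-t|},1\Bigr\}\ud t\leq\int_{-r}^r\log\frac r{|s|}\ud s=2r.
\end{equation}
In particular, $g$ is the uniform limit of the continuous functions~$g_r$ and is thus continuous in~$\C$.

\begin{lemma}\label{lem:zeros}
Let $u$ be holomorphic near~$D$ with $|u|\leq1$ in~$D$, and let $0<\delta\leq1/3$. Assume that for each $a\in Q$ there is a zero $a'\in D$ of~$u$ with $\|a'-a\|_1\leq\delta$. Then
\[
|u(z)|\leq\exp\Bigl(\frac{G(z)-1}{6\delta}\Bigr),\quad z\in D.
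\]
In particular, $|u|\leq\e^{-1/(6\delta)}$ in~$Q$.
\end{lemma}
\begin{proof}
Set $N:=1/(6\delta)$, and let the continuous function $|u|\,\e^{-NG}$ attain its maximum~$m$ over~$D$ at the point~$a$. We have to show that $m\leq\e^{-N}$ and may assume $m>0$.

Suppose that $a\in Q$, and let $v:=a'-a$. For $|\zeta|\leq3$ we have $|a_j+\zeta v_j|\leq1+3\delta\leq2$, so that $a+\zeta v\in D$. The function $\zeta\mapsto u(a+\zeta v)$ vanishes at~$1$ but not at~$0$. Jensen's formula, the bound $|u|\leq m\,\e^{NG}$, and \eqref{eq:mean} with $r=3|v_j|$ for each $v_j\neq0$ yield
\begin{align*}
\log|u(a)|+\log3&\leq\frac1{2\pi}\int_0^{2\pi}\log|u(a+3\e^{\ii\theta}v)|\ud\theta
\leq\log m+\frac N{2\pi}\int_0^{2\pi}G(a+3\e^{\ii\theta}v)\ud\theta\\
&\leq\log m+NG(a)+6N\|v\|_1\leq\log|u(a)|+1.
\end{align*}
This contradicts $\log3>1$.

Therefore $a$ has at least one coordinate $a_j\notin[0,1]$. If $|a_j|<2^d$, fix the other coordinates. By the maximum principle, $|u|\,\e^{-NG}$ is then constant with respect to~$z_j$ in the slit disc $\{|z_j|<2^d\}\setminus[0,1]$. By continuity, $a$ remains a maximum point when $a_j$ is replaced with~$2^d$. Treating these coordinates one after the other, we arrive at a maximum point~$a$ with at least one coordinate of modulus~$2^d$ and all coordinates of smaller modulus in~$[0,1]$. Now \eqref{eq:values} gives $G(a)\geq1$, and so $m=|u(a)|\,\e^{-NG(a)}\leq\e^{-N}$. The last assertion holds because $G\leq0$ in~$Q$.
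\end{proof}

\subsection{Application to the kernel $|x-y|^{-\alpha}$}\label{sec:appl}
We first extend $f(\cdot,y)$, $y\in Y$, to the set
\[
U:=\{x+w:x\in\overline X,\ w\in\C^d,\ |w|\leq\sigma/4\},
\]
where $|\cdot|$ is the Euclidean norm. For $z=x+w\in U$ the polynomial $q(z):=\sum_{\ell=1}^d(z-y)_\ell^2$ satisfies
\[
\operatorname{Re}q(z)\geq|x-y|^2-2|x-y||w|-|w|^2\geq\tfrac7{16}|x-y|^2\geq\sigma^2/4.
\]
Hence, the principal branch $f(z,y):=q(z)^{-\alpha/2}$ is holomorphic near~$U$, and
\begin{equation}\label{eq:bound}
|f(z,y)|\leq(2/\sigma)^\alpha,\quad z\in U,\ y\in Y.
\end{equation}
The following theorem is \cite[Theorem~2]{BBF20} with explicit constants. Of the admissibility condition it needs only $\sigma>0$.

\begin{theorem}\label{thm:main}
Let $X$ be a bounded union of arbitrarily rotated and translated cubes of side~$b_0$, and let $\sigma=\dist(X,Y)>0$. If the pivots satisfy
\begin{equation}\label{eq:vol}
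|\det C_k^{(j)}(y)|\leq c_M|\det C_k|,\quad1\leq j\leq k,\ y\in Y,
\end{equation}
then the remainder of $f(x,y)=|x-y|^{-\alpha}$, $\alpha>0$, obeys
\begin{equation}\label{eq:main}
|r_k(x,y)|\leq2\Bigl(\frac2\sigma\Bigr)^\alpha(c_Mk+1)\,\lambda^{1/h_{X_k,X}},\quad x\in X,\ y\in Y,
\end{equation}
where
\[
\lambda:=\exp\Bigl(-\frac b{6\sqrt d}\Bigr)<1,\qquad b:=\min\Bigl\{b_0,\frac\sigma{2^{d+2}\sqrt d}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Fix $x\in X$ and $y\in Y$. By \eqref{eq:cramer} and \eqref{eq:vol} we have $|\beta_j(y)|\leq c_M$. Thus \eqref{eq:rep} and \eqref{eq:bound} show that
\begin{equation}\label{eq:F}
F:=\frac{(\sigma/2)^\alpha}{c_Mk+1}\,r_k(\cdot,y)
\end{equation}
is holomorphic near~$U$, vanishes in~$X_k$, and satisfies $|F|\leq1$ in~$U$. With $\delta:=\sqrt d\,h_{X_k,X}/b$, the claim reads $|F(x)|\leq2\e^{-1/(6\delta)}$. For $\delta>1/3$ the right-hand side exceeds~$1$, so let $\delta\leq1/3$.

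Since $b\leq b_0$, the point~$x$ lies in a cube $T(Q)\subset\overline X$, where $T(z):=p+bOz$ with $p\in\overline X$ and a real orthogonal matrix~$O$. For $z\in D$ we have $|T(z)-p|\leq2^d\sqrt d\,b\leq\sigma/4$, and hence $T(D)\subset U$. For each $a\in Q$ there is a pivot~$x_i$ with $|x_i-T(a)|\leq h_{X_k,X}$. The point $a':=T^{-1}(x_i)$ satisfies $\|a'-a\|_1\leq\delta$, therefore lies in~$D$, and is a zero of $u:=F\circ T$. Lemma~\ref{lem:zeros} gives $|F(x)|\leq\e^{-1/(6\delta)}$.
\end{proof}

\begin{remark}
The set~$Y$ may be the entire far-field $\{y:\eta\dist(y,X)\geq\diam X\}$, on which the cluster bases in \cite[Sect.~3]{BBF20} have to be accurate. As in~\cite{BBF20}, condition~\eqref{eq:vol} is an assumption on the pivots. If it holds with $c_M$ independent of~$k$ and if $h_{X_k,X}=\mathcal{O}(k^{-1/d})$, then $k=\mathcal{O}(|\log\varepsilon|^d)$ steps suffice for the accuracy~$\varepsilon$.
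\end{remark}

In general, the exponent in~\eqref{eq:main} cannot be replaced with one of higher order.
\begin{example}
Let $d=\alpha=1$, $X=[0,1]$, $Y=[2,3]$, and $x_i=(i-\frac12)/k$, so that $h_{X_k,X}=1/(2k)$. Choose $y_1,\dots,y_k$ to maximize $|\det C_k|$, which ensures~\eqref{eq:vol} for every $c_M\geq1$. Then
\[
r_k(x,y)=\frac1{y-x}\prod_{i=1}^k\frac{(x-x_i)(y-y_i)}{(y-x_i)(x-y_i)},
\]
because partial fractions in~$x$ show that the right-hand side has both properties~\eqref{eq:rep}. By Chebyshev's theorem, a monic polynomial of degree~$k$ has maximum modulus at least $4^{-k}$ on an interval of length~$1$. All factors in the denominators have modulus at most~$3$. It follows that
\[
\max_{X\times Y}|r_k|\geq\tfrac13\,144^{-k}=\tfrac13\,12^{-1/h_{X_k,X}}.
\]
\end{example}

\subsection{Extension to arbitrary bounded domains}\label{sec:dom}
If $X$ is connected, a single cube inside~$X$ is enough, at the price of a less explicit~$\lambda$. This follows from Lemma~\ref{lem:zeros} by the standard propagation of smallness along chains of balls. We use Hadamard's three circles theorem in the following form: if $\varphi$ is holomorphic near the disc $|\zeta|\leq4\rho$, then
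\[
\max_{|\zeta|\leq2\rho}|\varphi|^2\leq\max_{|\zeta|\leq\rho}|\varphi|\,\max_{|\zeta|\leq4\rho}|\varphi|.
\]

\begin{corollary}
Let $X$ be bounded and connected with non-empty interior, and let $\sigma=\dist(X,Y)>0$. There is $0<\lambda<1$, depending only on $X$ and~$\sigma$, such that \eqref{eq:vol} implies~\eqref{eq:main}.
\end{corollary}
\begin{proof}
Fix one cube $T(Q)\subset X$ of side $b\leq\sigma/(2^{d+2}\sqrt d)$ with corner $p=T(0)$, and define $F$ and~$\delta$ as in the proof of Theorem~\ref{thm:main}. Since $G$ is continuous and $G(0)=0$, there is $0<\rho\leq\sigma/16$, depending only on $b$, $d$, and~$\sigma$, such that $|z|\leq\rho/b$ implies $z\in D$ and $G(z)\leq1/2$. For $x\in X$ let
\[
\mu(x):=\max\{|F(x+w)|:w\in\C^d,\ |w|\leq\rho\}.
\]
Then $\mu(p)\leq2\e^{-1/(12\delta)}$. This follows from Lemma~\ref{lem:zeros} for $u=F\circ T$ if $\delta\leq1/3$ and from $|F|\leq1$ otherwise. Because $|F|\leq1$ in~$U$, the three circles theorem on the complex lines through~$x$ shows that $|F(x+w)|^2\leq\mu(x)$ for $|w|\leq2\rho$. Consequently,
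\[
\mu(x')\leq\mu(x)^{1/2}\quad\text{for }x,x'\in X\text{ with }|x-x'|\leq\rho.
\]
As $X$ is connected, each $x\in X$ can be reached from~$p$ by a finite chain of points of~$X$ with steps of length at most~$\rho$. In a shortest chain, non-consecutive points are more than~$\rho$ apart. Since $X$ is bounded, the number of steps is thus at most some~$n$ depending only on $X$ and~$\rho$. We obtain
\[
|F(x)|\leq\mu(p)^{2^{-n}}\leq2\exp\Bigl(-\frac{2^{-n}}{12\delta}\Bigr),
\]
which by~\eqref{eq:F} is \eqref{eq:main} with $\lambda=\exp(-2^{-n}b/(12\sqrt d))$.
\end{proof}

\end{document}
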